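\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\ws}{w^{\star}}
\newcommand{\tp}{^{\top}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Can Optimization Alone Cause Double Descent?\\
A Study of Least Squares Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double descent in noise-free least squares has been attributed to optimization: near the interpolation threshold the sample covariance is ill-conditioned, gradient descent is slow, and an upper bound on its risk has a peak. We ask whether slow optimization can put a peak in the risk itself. For centered Gaussian features with any covariance and an isotropically distributed target, it cannot. For every dimension, step size and number of steps, the expected risk is non-increasing in the sample size. With label noise, the same holds for gradient flow up to an explicit time, which exceeds the optimal stopping time and is sharp up to a constant. Optimal early stopping therefore gives an exactly monotone learning curve. For arbitrary labels and any features whose quadratic forms concentrate, we show that averaging gradient flow over subsamples amounts to averaging its \emph{earlier} iterates. Any harm done by additional data can thus be undone, up to a vanishing error, without further training. Some condition on the features is necessary: for a distribution on three points of the plane, optimization alone makes the risk rise by an arbitrarily large factor.
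\end{abstract}

\section{Introduction}

Modern predictors are trained by a limited number of gradient steps, often with about as many parameters as examples. In this regime the test error can behave irregularly. It may fall, rise to a peak near the interpolation threshold, and fall again, both as the model grows \citep{belkin2019} and as the training set grows \citep{nakkiran2020}. The usual account of this \emph{double descent} (DD) is statistical: a model that is barely able to interpolate amplifies the noise.

\citet{kuzborskij2021} proposed a second mechanism. They bounded the excess risk of $T$ steps of gradient descent (GD) on noise-free least squares by an expression containing $(1-\alpha\widehat\lambda^+_{\min})^{2T}$, where $\alpha$ is the step size and $\widehat\lambda^+_{\min}$ is the smallest positive eigenvalue of the sample covariance. This eigenvalue dips at the threshold, so the bound peaks there. They concluded that noise-free DD is an effect of optimization.

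The two accounts suggest opposite remedies. A peak caused by slow convergence calls for more training, and a peak caused by overfitting calls for less. An upper bound cannot tell them apart, because its shape need not be that of the risk. We therefore ask:
\begin{quote}
\emph{Can a lack of optimization ever be the reason that more data increases the risk?}
\end{quote}
The answer is no for Gaussian features, asymptotically no for a broad class of other features, and yes in general.

\paragraph{Our contributions:}
Section~\ref{sec:main} starts from a matrix inequality for Gaussian sample covariances. Section~\ref{sec:free} deduces that the noise-free learning curve of GD is monotone. Section~\ref{sec:noise} adds noise and locates, up to a constant, the earliest training time at which a peak can appear. Section~\ref{sec:avg} treats arbitrary labels and non-Gaussian features by relating fewer examples to earlier iterates. Section~\ref{sec:width} varies the number of features, and Section~\ref{sec:example} constructs a peak that is entirely due to optimization.

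\paragraph{Notation:}
The examples $(X_i,Y_i)\in\R^d\times\R$ are independent copies of $(X,Y)$, which has finite second moments. We write $\Sigma=\E[XX\tp]$ and $\hS_n=\frac1n\sum_{i\le n}X_iX_i\tp$. \emph{Gaussian features} means $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ arbitrary. The target $\ws$ minimizes $\frac12\E(Y-X\tp w)^2$, and the excess risk is $\sE(w)=\frac12(w-\ws)\tp\Sigma(w-\ws)$. Scalar functions act on symmetric matrices through their eigenvalues, and $\preceq$ is the positive semi-definite order. The Euclidean and operator norms are $\|\cdot\|$, and $\|Z\|_{L^p}=(\E\|Z\|^p)^{1/p}$. The letter $C$ denotes absolute constants.

\section{Related Work}

Learning curves need not be monotone, and \citet{viering2023} survey many examples. For ridge regression with isotropic Gaussian features, \citet{nakkiran2021} proved that the optimal penalty makes the risk monotone in the sample size and, in a random projection model, in the model size. \citet{patil2023} proved sample-wise monotonicity of optimal ridge regression in the proportional limit, for general covariances and targets. These results concern exact minimizers with a tuned penalty. Our question concerns an iterative method with a fixed budget.

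\citet{advani2020} observed, in the high-dimensional limit for isotropic features, that optimal stopping removes the peak. \citet{ali2019} showed that under an isotropic prior the optimally stopped gradient flow is within a factor $1.22$ of optimal ridge regression, which gives monotonicity up to that factor. \citet{kim2026} give upper and lower bounds on the risk of GD that match up to constants. Estimates of this kind cannot exclude a peak. Theorems~\ref{thm:free} and~\ref{thm:noise} do so exactly, at finite $n$ and $d$.

Theorem~\ref{thm:avg} is modelled on the equivalence between subsample averaging and ridge regularization \citep{lejeune2020,patil2023}. Ridge regression is an exponentially weighted average of gradient iterates \citep{neu2018}, so that equivalence is formally the Laplace transform of ours. What our question requires, and what we prove, is that the weights on the iterates are non-negative and never exceed the original time budget. The proof relates training residuals to leave-one-out residuals along the trajectory. Relations of this type were used for risk estimation by \citet{bellec2024} and \citet{patil2024}.

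The symmetry argument in Theorem~\ref{thm:jensen}, by which averaging over random projections preserves eigenvectors, is standard \citep[e.g.][]{marzetta2011}. We do not know an earlier statement of the resulting inequality.

\section{Learning Curves of the Gradient Descent Solution}
\label{sec:main}

Let $\widehat L_n(w)=\frac1{2n}\sum_{i\le n}(Y_i-X_i\tp w)^2$. GD and its small-step limit, gradient flow, are defined by
\[
w^{(n)}_{T+1}=w^{(n)}_T-\alpha\nabla\widehat L_n(w^{(n)}_T),
\qquad
\dot w^{(n)}(t)=-\nabla\widehat L_n(w^{(n)}(t)),
\]
both started at $W_0$. In Sections~\ref{sec:free} and~\ref{sec:noise} the labels are $Y=X\tp\ws+\varepsilon$, with independent centered noise of variance $\sigma^2$. The initial error $\Delta=W_0-\ws$ is independent of the inputs and the noise. We call it \emph{isotropic} if $\E[\Delta\Delta\tp]=\tau^2I$ for some $\tau>0$, as happens when the target has a uniformly random direction and $W_0$ is zero or an independent spherical Gaussian. We denote by $R_n$ the expected excess risk with $n$ examples.

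The errors of both methods are expressed through matrices $f(\hS_n)$. Since $\hS_{n+1}$ is the average of its leave-one-out versions, $\E f(\hS_n)$ is non-increasing whenever $f$ is \emph{operator} convex. That is a severe restriction, which excludes $e^{-x}$ and all polynomials of degree above two \citep[Chapter~V]{bhatia1997}. For Gaussian features ordinary convexity is enough.

\begin{theorem}[Matrix monotonicity]
\label{thm:jensen}
Let $f:[0,\infty)\to[0,\infty)$ be continuous, convex and of at most polynomial growth. For Gaussian features and all $m>n\ge1$,
\[
\E\bigl[f(\hS_n)\mid\hS_m\bigr]\succeq f(\hS_m),
\qquad\text{and hence}\qquad
\E f(\hS_n)\succeq\E f(\hS_m).
\]
\end{theorem}

Appendix~\ref{app:jensen} contains the proof. Discarding Gaussian examples is equivalent to applying a uniformly random projection to the data matrix. This forces the conditional expectation to be diagonal in an eigenbasis of $\hS_m$, and the scalar Jensen inequality applies to each diagonal entry.

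The trace of this inequality holds for every distribution, by the classical convexity of $A\mapsto\tr f(A)$. Consequently,
\begin{equation}
\label{eq:trace}
\E\tr\bigl(\Sigma f(\hS_{n+1})\bigr)\le\E\tr\bigl(\Sigma f(\hS_n)\bigr)
\quad\text{if the features are Gaussian or $\Sigma$ is a multiple of $I$.}
\end{equation}

\subsection{Least Squares without Label Noise}
\label{sec:free}

\begin{theorem}
\label{thm:free}
Let $\sigma=0$, and fix any $\alpha>0$ and $T\ge0$.
\begin{enumerate}
\item[(a)] For Gaussian features and every fixed $\Delta$, the error $\E\|w^{(n)}_T-\ws\|^2$ is non-increasing in $n$.
\item[(b)] If $\Delta$ is isotropic, and the features are Gaussian or $\Sigma$ is a multiple of $I$, then $R_n$ is non-increasing in $n$.
\end{enumerate}
The same holds for gradient flow at any fixed time.
\end{theorem}

\begin{proof}
We have $w^{(n)}_T-\ws=(I-\alpha\hS_n)^T\Delta$. The function $f(x)=(1-\alpha x)^{2T}$ is convex, and the two quantities are $\Delta\tp\E[f(\hS_n)]\Delta$ and $\frac{\tau^2}2\E\tr(\Sigma f(\hS_n))$. Apply Theorem~\ref{thm:jensen} and \eqref{eq:trace}. For the flow, take $f(x)=e^{-2tx}$.
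\end{proof}

This is compatible with a peak in the optimization error. If $\widehat M$ is the projection onto the span of the inputs, then
\[
\|w^{(n)}_T-\ws\|^2=\|\widehat M(w^{(n)}_T-\ws)\|^2+\|(I-\widehat M)\Delta\|^2 .
\]
The first term is the one that \citet{kuzborskij2021} control through $\widehat\lambda^+_{\min}$. As $n$ approaches $d$ from below, each new example turns a direction that could not be learned into one that is learned slowly, and error moves from the second term to the first. Part~(a) says that, in expectation, the first term never gains more than the second loses.

\subsection{Least Squares with Label Noise}
\label{sec:noise}

With noise, the converged solution does have a peak \citep{hastie2022}. The next result determines how long one must train before a peak can exist. Write $R_n(t)$ for the expected excess risk of gradient flow at time $t$, and let
\[
t_n=n\tau^2/\sigma^2 .
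\]

\begin{theorem}
\label{thm:noise}
Let $\sigma>0$ and let $\Delta$ be isotropic. Suppose that the features are Gaussian or that $\Sigma$ is a multiple of $I$.
\begin{enumerate}
\item[(a)] $R_n(t)$ is non-decreasing in $t$ for $t\ge t_n$.
\item[(b)] $R_{n+1}(t)\le R_n(t)$ for all $t\le\frac32t_{n+1}$.
\item[(c)] For every budget $t_{\max}\in[0,\infty]$, the risk $\inf_{t\le t_{\max}}R_n(t)$ is non-increasing in $n$.
\end{enumerate}
Part (b) is false if $\frac32$ is replaced by $7$, even for standard Gaussian features.
\end{theorem}

Thus, whenever one more example hurts, the flow has already run past its optimal stopping time. The proof, given in Appendix~\ref{app:noise}, starts from the formula
\begin{equation}
\label{eq:risk}
R_n(t)=\frac{\tau^2}2\E\tr\bigl(\Sigma\,\phi_{t/t_n}(t\hS_n)\bigr),
\qquad
\phi_s(u)=e^{-2u}+s\,\frac{(1-e^{-u})^2}{u},\quad\phi_s(0)=1 .
\end{equation}
The variance term in $\phi_s$ is not convex, but for $s\le\frac32$ the curvature of the bias term compensates for it.

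\subsection{Arbitrary Labels and Concentrated Features}
\label{sec:avg}

For a fixed target and anisotropic features, the noise-free risk can have peaks, because weak features act as noise. This is known for the converged solution \citep{wu2020}, and Appendix~\ref{app:noise} gives an example at finite time. We now show that these peaks are not due to a lack of optimization either.

Here $W_0=0$, and no model links $Y$ to $X$. We assume that for some $K\ge1$, all $v\in\R^d$ and all $0\preceq A\preceq I$,
\begin{equation}
\label{eq:conc}
\|Y\|_{L^4}\le1,\qquad\|v\tp X\|_{L^4}\le\|v\|,\qquad
\|X\tp AX-\tr(\Sigma A)\|_{L^4}\le K\sqrt d .
\end{equation}
The first two conditions fix the scale. The third holds with $K$ independent of $d$ for bounded linear images of independent standardized coordinates with bounded eighth moments \citep[Lemma~B.26]{bai2010}. By the Gaussian Poincar\'e inequality in $L^4$, it also holds for centered Lipschitz images of a standard Gaussian vector. These include the centered hidden activations of a fixed network with Gaussian inputs and a bounded Lipschitz constant.

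For $m>n$, let $w^{(n|m)}(t)$ be the average, over all $n$-element subsets of the first $m$ examples, of the flow run on that subset for time $t$.

\begin{theorem}[Fewer examples act as earlier stopping]
\label{thm:avg}
Assume \eqref{eq:conc}. For all $m>n\ge1$ and $t\ge0$ there is a probability measure $\nu$ on $[0,t]$, depending only on $n$, $m$, $t$ and the law of $X$, such that $\bar w=\int w^{(m)}(s)\,\nu(\mathrm ds)$ satisfies
\[
\|w^{(n|m)}(t)-\bar w\|_{L^2}\le\delta:=CK(1+t)^2\,\frac{\sqrt{n+d}}{n}.
\]
In particular,
\begin{equation}
\label{eq:dom}
\sqrt{\E\sE(\bar w)}\le\sqrt{\E\sE(w^{(n)}(t))}+\delta ,
\end{equation}
and the same holds with $\|\cdot-\ws\|^2$ in place of $\sE$.
\end{theorem}

The proof is deferred to Appendix~\ref{app:avg}. It shows that deleting one random example has, on average, the effect of sending the clock back to a random earlier time. These steps are then composed.

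For fixed $t$ and $K$, and $d$ proportional to $n$, we have $\delta=O(n^{-1/2})$ uniformly in $m$, including at the threshold $m=d$. So the iterates already computed on the larger sample contain a predictor as good as the one trained on the smaller sample, and one choice of weights works for all labels.

When $Y=X\tp\ws$ with $\|\ws\|\le1$, more is true, since $(\int e^{-s\hS_m}\nu(\mathrm ds))^2\succeq e^{-2t\hS_m}$. The last iterate $w^{(m)}(t)$ may then replace $\bar w$ in the bound on the parameter error, and also in \eqref{eq:dom} if $\ws$ is uniform on the unit sphere. This extends Theorem~\ref{thm:free} for the flow, up to $\delta$, to all features satisfying \eqref{eq:conc}.

For Gaussian data there is an exact counterpart, valid for all times, in which each eigendirection is stopped separately. It is proved in Appendix~\ref{app:jensen}.

\begin{prop}
\label{prop:shrink}
Let $(X,Y)$ be centered and jointly Gaussian. For all $m>n\ge1$ and $t\ge0$ there is a matrix $0\preceq S\preceq I$, which commutes with $\hS_m$ and depends only on $(\hS_m,n,m,t)$, such that $\E\sE(Sw^{(m)}(t))\le\E\sE(w^{(n)}(t))$.
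\end{prop}

\section{Excess risk as a function of the number of features}
\label{sec:width}

We now fix $n$ and vary $d$. Suppose that the coordinates of $X$ are i.i.d.\ and symmetric, with unit variance and all moments finite. Up to scaling, this includes Gaussian and truncated normal designs. The labels may depend only on the features in use, or they may depend on a larger fixed set of features, as in \citet{belkin2020}.

\begin{prop}
\label{prop:width}
(a) If the labels are a noise-free linear function of the $d$ features in use, then the expected excess risk of GD is $\frac12\psi(d)\E\|\Delta\|^2$, where $\psi$ is non-decreasing for all fixed $n$, $\alpha$ and $T$.

(b) Let $Y=X\tp\ws+\varepsilon$ with $X\in\R^D$, $\E[\ws{\ws}\tp]=\tau^2I$ and $\sigma\ge0$. Let $R(d,t)$ be the expected excess risk, relative to $\ws$, of gradient flow started at zero on the first $d$ features. Put $\sigma_d^2=\sigma^2+(D-d)\tau^2$. Then $R(d+1,t)\le R(d,t)$ whenever $\sigma_{d+1}^2t\le\frac32n\tau^2$. Moreover, $\inf_{t\le t_{\max}}R(d,t)$ is non-increasing in $d$ for every budget $t_{\max}$.
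\end{prop}

The proof is in Appendix~\ref{app:rest}. In the first model, the fraction of the initial risk that survives training has no second descent. In the second model a peak is possible even when $\sigma=0$, because the omitted features supply the noise, but it appears only after the optimal stopping time.

\section{A peak made by optimization}
\label{sec:example}

The results so far might suggest that slow optimization never causes a peak. Under the sole assumption of bounded inputs, it can.

\begin{theorem}
\label{thm:example}
Let $\sigma=0$, $\alpha=1$, and let $\Delta$ be isotropic. For all $N\ge2$ and $\Lambda>1$ there are a distribution on three points of the unit disc and a number of steps $T$ such that the expected excess risk of GD satisfies
\[
R_1\ge\Lambda R_2>0,\qquad R_{n+1}\ge\Lambda R_n\quad(2\le n\le N),\qquad
\lim_{n\to\infty}R_n\le R_2/\Lambda .
\]
\end{theorem}

This peak is due to optimization alone. The risk is non-increasing in $T$, and the risk of the converged solution, $\frac{\tau^2}2\E\tr(\Sigma(I-\widehat M))$, is non-increasing in $n$ because the span of the inputs grows.

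In the construction, given in Appendix~\ref{app:rest}, a rare example couples an important direction to a slowly converging one. Further examples dilute the rare one and slow this direction down even more. The effect comes from atypical samples, is small compared with the initial risk, and occurs away from $n=d$.

\section{Conclusion and Future Work}

Ill-conditioning at the interpolation threshold slows gradient descent down. For Gaussian and concentrated features, however, it is not the reason that more data can hurt. With an isotropic target and no noise there is no peak, and in the other cases the peak is removed by stopping earlier or by averaging earlier iterates.

Several questions remain. Theorems~\ref{thm:noise} and~\ref{thm:avg} concern gradient flow. The discrete analogue of $\phi_s$ already fails to be convex at $T=2$, so noisy GD with large steps needs another argument. For $d$ proportional to $n$, the error in Theorem~\ref{thm:avg} vanishes only when $t=o(n^{1/4})$. Finally, we do not know whether the best \emph{single} stopping time gives a monotone curve for every fixed target and every Gaussian covariance.

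\appendix

\section{Matrix Monotonicity for Gaussian Features}
\label{app:jensen}

\begin{proof}[Proof of Theorem~\ref{thm:jensen}]
Let $\bX\in\R^{m\times d}$ have rows $X_i\tp$, and let $O$ be an independent uniformly distributed orthogonal $m\times m$ matrix. Then $O\bX$ has the law of $\bX$, and $(O\bX)\tp O\bX=\bX\tp\bX$. Keeping the first $n$ rows of $O\bX$ shows that $(\hS_n,\hS_m)$ has the same law as
\[
(A,\hS_m),\qquad A=\tfrac1n\bX\tp P\bX,
\]
where $P$ is a uniformly distributed orthogonal projection of rank $n$, independent of $\bX$. Fix $\bX$ and write $\E_P$ for expectation over $P$. Since $\E P=\frac nmI$, we have $\E_PA=\hS_m$.

Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $\hS_m$, with eigenvalues $\widehat\lambda_j$, and let $D_j=I-2v_jv_j\tp$. Let $Q_j=I-2u_ju_j\tp$ with $u_j=\bX v_j/\|\bX v_j\|$, or $Q_j=I$ if $\bX v_j=0$. In both cases $\bX D_j=Q_j\bX$. As $Q_jPQ_j$ has the law of $P$, the matrix $D_jAD_j$ has the law of $A$. Hence $\E_Pf(A)$ commutes with every $D_j$, and so it is diagonal in the basis $(v_j)$. Applying Jensen's inequality to the spectral measure of $A$ at $v_j$, and then to $P$, gives
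\[
v_j\tp\E_P[f(A)]v_j\ge\E_Pf(v_j\tp Av_j)\ge f(\widehat\lambda_j).
\]
Thus $\E_Pf(A)\succeq f(\hS_m)$. Now take the conditional expectation given $\hS_m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shrink}]
Apply the same rotation to $\bX$ and to the label vector $\bY$. It follows that $w^{(n)}(t)$ has the law of
\[
w=\tfrac1nh(A)\bX\tp P\bY,\qquad h(x)=\int_0^te^{-sx}\dd s .
\]
Write $\bY=\bX\widehat w+\bY_\perp$, with $\widehat w=\bX^\dagger\bY$ and $\bX\tp\bY_\perp=0$. Conjugating $P$ by the reflection in $\bY_\perp$ preserves $A$ and changes the sign of $\bX\tp P\bY_\perp$. Therefore
\[
\E_Pw=(I-\E_Pe^{-tA})\widehat w,\qquad\text{while}\qquad w^{(m)}(t)=(I-e^{-t\hS_m})\widehat w .
\]
By the previous proof, $\E_Pe^{-tA}$ is diagonal in the basis $(v_j)$, with $j$-th entry in $[e^{-t\widehat\lambda_j},1]$. It is unchanged when $\bX$ is rotated from the left, so it depends on $\bX$ only through $\hS_m$. Put $S=(I-\E_Pe^{-tA})(I-e^{-t\hS_m})^\dagger$. Then $0\preceq S\preceq I$ and $Sw^{(m)}(t)=\E_Pw$. The claim follows from the convexity of $\sE$.
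\end{proof}

\section{Label Noise: Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

With $h$ as above, $w^{(n)}(t)-\ws=e^{-t\hS_n}\Delta+\frac1nh(\hS_n)\sum_iX_i\varepsilon_i$. Given the inputs, the second moment matrix of this vector is
\[
\tau^2e^{-2t\hS_n}+\frac{\sigma^2}n\hS_nh(\hS_n)^2=\tau^2\phi_{t/t_n}(t\hS_n).
\]
This proves \eqref{eq:risk}, a formula that also appears in \citet{ali2019}.

\begin{lemma}
\label{lem:convex}
For $0\le s\le\frac32$, the function $\phi_s$ is convex and non-increasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $g(u)=(1-e^{-u})^2/u$. Differentiating twice and expanding,
\[
\tfrac12u^3e^{2u}g''(u)=e^{2u}-(u^2+2u+2)e^u+2u^2+2u+1=\sum_{k\ge3}\frac{2^k-k^2-k-2}{k!}\,u^k .
\]
The coefficients for $k=3,4,5,6$ are $-1,-\frac14,0,\frac1{36}$, and all later ones are positive. Hence
\[
\tfrac12e^{2u}g''(u)\ge-1-\frac u4+\frac{u^3}{36}\ge-1-\frac{\sqrt3}6>-\frac43 ,
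\]
and $\phi_s''(u)\ge(4-\frac83s)e^{-2u}\ge0$. A bounded convex function on $[0,\infty)$ is non-increasing.
\end{proof}

\paragraph{Parts (a)--(c).}
For $x\ge0$ and $t\ge t_n$,
\[
\partial_t\bigl[\phi_{t/t_n}(tx)\bigr]=2e^{-2tx}\Bigl(\frac{e^{tx}-1}{t_n}-x\Bigr)\ge0,
\]
which proves (a). For (b), put $s=t/t_{n+1}\le\frac32$. By Lemma~\ref{lem:convex}, \eqref{eq:trace} and the inequality $\phi_s\le\phi_{t/t_n}$,
\[
R_{n+1}(t)=\tfrac{\tau^2}2\E\tr\bigl(\Sigma\phi_s(t\hS_{n+1})\bigr)\le\tfrac{\tau^2}2\E\tr\bigl(\Sigma\phi_s(t\hS_n)\bigr)\le R_n(t).
\]
By (a), the infimum of $R_n$ in (c) may be restricted to $t\le t_n$, where (b) applies. This proves (c).

\paragraph{Sharpness.}
Take $X\sim\mathcal N(0,I)$, $\tau^2=1/d$ and $\sigma^2=s/t$ with $s=6.5$, so that $t/t_n=sd/n$. We use the Marchenko--Pastur theorem \citep[Chapter~3]{bai2010}. It states that if $d\to\infty$ and $d/n\to\gamma>1$, the eigenvalue distribution of $\hS_n$ converges weakly, almost surely, to the law $\mu_\gamma$ with mass $1-1/\gamma$ at zero and density
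\[
\frac{\sqrt{(b_+-x)(x-b_-)}}{2\pi\gamma x}\quad\text{on }[b_-,b_+],\qquad b_\pm=(1\pm\sqrt\gamma)^2 .
\]
Hence $2R_n(t)\to\int\phi_{s\gamma}(tx)\,\mu_\gamma(\mathrm dx)$. Set $\gamma=1+2a/\sqrt t$ with $a>0$, substitute $u=tx$, and let $t\to\infty$. Dominated convergence, with a multiple of $u^{-1/2}(1+u)^{-1}$ as the majorant, gives
\[
\sqrt t\int\phi_{s\gamma}(tx)\,\mu_\gamma(\mathrm dx)\longrightarrow
J(a):=2a\,\phi_s(0)+\frac1\pi\int_{a^2}^\infty\phi_s(u)\frac{\sqrt{u-a^2}}u\dd u .
\]
The function $J$ is linear in $\phi_s$, and $\phi_s(u)=e^{-2u}+s\int_0^1e^{-vu}\dd v-s\int_1^2e^{-vu}\dd v$. With $e^{-vu}$ in place of $\phi_s(u)$, the derivative of $J$ would be
\[
2-\frac a\pi\int_{a^2}^\infty\frac{e^{-vu}\dd u}{u\sqrt{u-a^2}}
=2-\frac2\pi\int_0^{\pi/2}e^{-va^2/\sin^2\theta}\dd\theta=2\Phi(a\sqrt{2v}).
\]
Here $\Phi$ is the standard normal distribution function, and the last step is Craig's formula for the Gaussian tail. Since $\int_0^x\Phi(\sqrt v)\dd v=(x-1)\Phi(\sqrt x)+\sqrt x\,\Phi'(\sqrt x)+\frac12$, we obtain
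\[
\tfrac12J'(1/\sqrt2)=\Phi(\sqrt2)-s\Bigl(\Phi(\sqrt2)+\sqrt2\,\Phi'(\sqrt2)-2\Phi'(1)-\tfrac12\Bigr)<0.922-0.144\,s<0 .
\]
Choose $0<a_1<a_2$ with $J(a_1)>J(a_2)$, fix $t$ large, and let $n_i=\lfloor d/(1+2a_i/\sqrt t)\rfloor$. As $d\to\infty$, we have $n_2<n_1$ and $t\le7t_{n_2}$, and $R_{n_1}(t)-R_{n_2}(t)$ tends to a positive limit. So $R_{n+1}(t)>R_n(t)$ for some $n\ge n_2$. \qed

\paragraph{A noise-free version.}
By rotation invariance, this example is unchanged if $W_0=0$ and $\ws$ is a fixed unit vector. Take $\varepsilon=\sigma\xi$ with $\xi\sim\mathcal N(0,1)$, and append the feature $\eta\xi$ with target weight $\sigma/\eta$. The labels are now noise-free. As $\eta\to0$, the excess risk at time $t$ tends to $R_n(t)+\sigma^2/2$, by dominated convergence and \eqref{eq:apriori} below. The peak therefore persists. Thus isotropy cannot be dropped from Theorem~\ref{thm:free}(b), and $\bar w$ cannot in general be replaced by the last iterate in \eqref{eq:dom}.

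\section{Fewer Examples and Earlier Iterates: Proof of Theorem~\ref{thm:avg}}
\label{app:avg}

Let $\sG_m$ be the $\sigma$-field generated by the unordered collection of the first $m$ examples and by all later examples. These $\sigma$-fields decrease with $m$, and $w^{(n|m)}(t)=\E[w^{(n)}(t)\mid\sG_m]$. Condition \eqref{eq:conc} implies $\|\Sigma\|\le1$.

Write $w=w^{(m)}$, $\hS=\hS_m$ and $\bar Y=(\frac1m\sum_{i\le m}Y_i^2)^{1/2}$, so that $\|\bar Y\|_{L^4}\le1$. From $\dot w(s)=\frac1me^{-s\hS}\bX\tp\bY$ and the singular value decomposition of $\bX$,
\begin{equation}
\label{eq:apriori}
\|\dot w(s)\|\le s^{-1/2}\bar Y,\qquad\|\ddot w(s)\|\le s^{-3/2}\bar Y,\qquad\|w(s)\|\le2\sqrt s\,\bar Y .
\end{equation}

\begin{lemma}[Deleting one example]
\label{lem:step}
Assume \eqref{eq:conc}, $m\ge2$ and $(1+t)\sqrt d\le m$. There is a probability measure $\nu_{m,t}$ on $[0,t]$, measurable in $t$ and determined by $m$, $t$ and the law of $X$, such that
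\[
\Bigl\|\E[w^{(m-1)}(t)\mid\sG_m]-\int w^{(m)}(s)\,\nu_{m,t}(\mathrm ds)\Bigr\|_{L^2}\le CK(1+t)^2\,\frac{\sqrt d+\sqrt m}{m^2}.
\]
\end{lemma}

\begin{proof}
The case $t=0$ is trivial, so let $t>0$. Put $(x,y)=(X_m,Y_m)$ and $A=\hS-xx\tp/m$. Let $\widetilde w(s)=w^{(m-1)}(\frac{m-1}ms)$ and $t'=\frac m{m-1}t\le2t$, so that $w^{(m-1)}(t)=\widetilde w(t')$. Both $A$ and $\widetilde w$ are independent of $(x,y)$.

\emph{Step 1: residuals.}
Let $\rho(s)=y-x\tp w(s)$ and $\widetilde\rho(s)=y-x\tp\widetilde w(s)$. The difference $z=\widetilde w-w$ satisfies $z(0)=0$ and
$\dot z=-\hS z-\frac1mx\widetilde\rho=-Az-\frac1mx\rho$. Hence
\begin{equation}
\label{eq:duhamel}
z(s)=-\frac1m\int_0^se^{-(s-r)\hS}x\,\widetilde\rho(r)\dd r=-\frac1m\int_0^se^{-(s-r)A}x\,\rho(r)\dd r .
\end{equation}
Put $k(b)=x\tp e^{-b\hS}x/m$ and $\widehat\theta(b)=x\tp e^{-bA}x/m$. Multiplying \eqref{eq:duhamel} by $-x\tp$ gives
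\begin{equation}
\label{eq:resid}
\widetilde\rho(s)-\rho(s)=\int_0^sk(s-r)\widetilde\rho(r)\dd r=\int_0^s\widehat\theta(s-r)\rho(r)\dd r .
\end{equation}
By independence, \eqref{eq:conc} and \eqref{eq:apriori}, we have $\|\widetilde\rho(s)\|_{L^4}\le1+2\sqrt s$. Also $k\ge0$ and $\int_0^\infty k=x\tp\hS^\dagger x/m\le1$. The first identity in \eqref{eq:resid} therefore gives
\[
|\rho(s)|\le2\sup_{r\le s}|\widetilde\rho(r)|\le2|y|+2\int_0^s|x\tp\dot{\widetilde w}(r)|\dd r .
\]
Since $\|x\tp\dot{\widetilde w}(r)\|_{L^4}\le r^{-1/2}$, for the same three reasons,
\begin{equation}
\label{eq:rho}
\|\rho(s)\|_{L^4}\le2+4\sqrt s .
\end{equation}

\emph{Step 2: concentration of the kernel.}
Let $\theta(b)=\E\widehat\theta(b)$. This function is continuous and non-increasing, with values in $[0,d/m]$. We claim that for all $b\ge0$,
\begin{equation}
\label{eq:theta}
\|\widehat\theta(b)-\theta(b)\|_{L^4}\le\bigl(K\sqrt d+C\sqrt m\bigr)/m .
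\end{equation}
Conditioning on $A$ and using \eqref{eq:conc}, the $L^4$ distance from $m\widehat\theta(b)$ to $\tr(\Sigma e^{-bA})$ is at most $K\sqrt d$. Next, $e^{-bA}=\chi((I+bA)^{-1})$, where $\chi$ is a fixed smooth compactly supported function equal to $e^{1-1/u}$ on $(0,1]$. Deleting one example changes $(I+bA)^{-1}$ by a matrix of rank at most one and norm at most one. For symmetric $B,B'$ the trace norm satisfies $\|e^{i\xi B}-e^{i\xi B'}\|_1\le|\xi|\,\|B-B'\|_1$, so Fourier inversion gives $\|\chi(B)-\chi(B')\|_1\le C\|B-B'\|_1$. Replacing one example thus changes $\tr(\Sigma e^{-bA})$ by at most $C$. By McDiarmid's inequality, this trace is within $C\sqrt m$ of its mean in $L^4$, which proves \eqref{eq:theta}.

\emph{Step 3: averaging over the deleted example.}
Substituting the second identity of \eqref{eq:resid} into the first of \eqref{eq:duhamel},
\[
z(t')=-\frac1m\int_0^{t'}e^{-(t'-s)\hS}x\Bigl(\rho(s)+\int_0^s\widehat\theta(s-r)\rho(r)\dd r\Bigr)\dd s .
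\]
By exchangeability, $\E[x\rho(r)\mid\sG_m]=-\nabla\widehat L_m(w(r))=\dot w(r)$. Moreover, $e^{-b\hS}\dot w(r)=\dot w(r+b)$. Write $\widehat\theta=\theta+(\widehat\theta-\theta)$, and use the variable $a=t'-s+r$ in the term containing $\theta$. This yields
\begin{equation}
\label{eq:key}
\E[\widetilde w(t')\mid\sG_m]=w(t')-\frac{t'}m\dot w(t')-\frac1m\int_0^{t'}a\,\theta(t'-a)\,\dot w(a)\dd a-V,
\end{equation}
where
\[
V=\frac1m\int_0^{t'}\!\!\int_0^se^{-(t'-s)\hS}\E[x\,\zeta_{s,r}\mid\sG_m]\dd r\dd s,
\qquad\zeta_{s,r}=(\widehat\theta-\theta)(s-r)\,\rho(r).
\]
Since $\E[xx\tp\mid\sG_m]=\hS$, the Cauchy--Schwarz inequality gives, for any scalar $\zeta\in L^2$,
\[
\|e^{-b\hS}\E[x\zeta\mid\sG_m]\|^2\le\|\hS e^{-2b\hS}\|\,\E[\zeta^2\mid\sG_m]\le b^{-1}\E[\zeta^2\mid\sG_m].
\]
Together with \eqref{eq:rho}, \eqref{eq:theta} and H\"older's inequality, this shows that
\[
\|V\|_{L^2}\le CK\,t^{3/2}(1+\sqrt t)\,(\sqrt d+\sqrt m)/m^2 .
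\]

\emph{Step 4: the weights.}
We have $t'-t'/m=t$. By Taylor's formula and \eqref{eq:apriori}, the first two terms on the right of \eqref{eq:key} differ from $w(t)$ by at most $C\sqrt t/m^2$ in $L^2$. The part of the third term with $a\in[t,t']$ has $L^2$ norm at most $Ct^{3/2}d/m^3\le Ct^{3/2}\sqrt d/m^2$. Up to the claimed error, \eqref{eq:key} therefore equals
\[
w(t)-\int_0^tF(a)\,\dot w(a)\dd a,\qquad F(a)=\frac{a\,\theta(t'-a)}m .
\]
The function $F$ is continuous and vanishes at zero. It is non-decreasing because $\theta$ is non-negative and non-increasing, and $F(t)\le td/m^2\le1$. Let $\nu_{m,t}$ have distribution function $F$ on $[0,t)$ and its remaining mass at $t$. Integration by parts identifies the last display with $\int w(a)\,\nu_{m,t}(\mathrm da)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
If $(1+t)\sqrt d>n$, then $\delta\ge2\sqrt t$, and the point mass at zero works by \eqref{eq:apriori}. Otherwise let $\nu_n$ be the point mass at $t$, and define $\nu_j=\int\nu_{j,s}\,\nu_{j-1}(\mathrm ds)$ for $j>n$. Each $\nu_j$ is a probability measure on $[0,t]$. Put
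\[
e_j=\Bigl\|\E[w^{(n)}(t)\mid\sG_j]-\int w^{(j)}(s)\,\nu_j(\mathrm ds)\Bigr\|_{L^2},\qquad e_n=0 .
\]
Conditional expectation is a contraction in $L^2$. The tower property and Lemma~\ref{lem:step}, applied at each $s\le t$, therefore give
\[
e_j\le e_{j-1}+CK(1+t)^2(\sqrt d+\sqrt j)/j^2 .
\]
Summing over $n<j\le m$ yields $e_m\le\delta$, so we take $\nu=\nu_m$. By Jensen's inequality, $\E\sE(w^{(n|m)}(t))\le\E\sE(w^{(n)}(t))$. The triangle inequality and $\|\Sigma\|\le1$ now give \eqref{eq:dom}. The same argument applies to $\|\cdot-\ws\|^2$.
\end{proof}

\section{Proofs for Sections~\ref{sec:width} and~\ref{sec:example}}
\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Let $\bX_d\in\R^{n\times d}$ contain the first $d$ features, and let $A_d=\bX_d\tp\bX_d/n$.

(a) Let $f(x)=(1-\alpha x)^{2T}$. The law of $A_d$ is invariant under signed permutations of the coordinates, so $\E f(A_d)=\psi(d)I$ for a scalar $\psi(d)$. This gives the formula for the risk. The matrix $A_d$ is a principal submatrix of $A_{d+1}$. Applying Jensen's inequality to the spectral measure of $A_{d+1}$ at each eigenvector of $A_d$, padded with a zero, we get $\tr f(A_d)\le\sum_{j\le d}f(A_{d+1})_{jj}$. Taking expectations gives $\psi(d)\le\psi(d+1)$.

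(b) Given $\bX_d$ and $\ws$, the omitted features contribute independent centered noise. The total noise variance has mean $\sigma_d^2$. Put $s_d=\sigma_d^2t/(n\tau^2)$ and $G_d=\bX_d\bX_d\tp/n$. The matrices $A_d$ and $G_d$ have the same non-zero eigenvalues, and $\phi_s(0)=1$. Hence \eqref{eq:risk} gives
\[
\frac2{\tau^2}R(d,t)=D-d+\E\tr\phi_{s_d}(tA_d)=D-n+\E\tr\phi_{s_d}(tG_d).
\]
Now $G_{d+1}\succeq G_d$ and $\phi_{s_{d+1}}\le\phi_{s_d}$. If $s_{d+1}\le\frac32$, then $\phi_{s_{d+1}}$ is non-increasing by Lemma~\ref{lem:convex}, and $R(d+1,t)\le R(d,t)$ follows. For $d<D$, the argument for Theorem~\ref{thm:noise}(a) restricts the infimum of $R(d,\cdot)$ to times with $s_d\le1$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $u=(1,0)\tp$ and $v=(1,1)\tp/\sqrt2$. For a large parameter $t$, let
\[
X=\begin{cases}
v&\text{with probability }e^{-t},\\
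e^{2t}u&\text{with probability }e^{-2t},\\
u&\text{otherwise,}
\end{cases}
\qquad\alpha=e^{-4t},\qquad T=\lceil te^{4t}\rceil .
\]
Dividing $X$ by $e^{2t}$ and taking step size $1$ places the inputs in the unit disc, leaves the iterates unchanged, and multiplies all risks by one constant. So we may work with the present scaling, and with $\tau^2=2$.

Let $H=(I-\alpha\hS_n)^{2T}$, so that $0\preceq H\preceq I$. Since $\Sigma=e^{2t}uu\tp+\Sigma'$ with $\Sigma'\succeq0$ and $\tr\Sigma'\le1$,
\[
R_n=e^{2t}\E[u\tp Hu]+O(1).
\]
Fix $n$ and let $t\to\infty$. If every input equals $u$, then $u\tp Hu\le e^{-2t}$. Samples that contain $e^{2t}u$, or at least two copies of $v$, have probability $O(e^{-2t})$. These cases contribute $O(1)$ to $R_n$.

The remaining case has probability $(1+o(1))ne^{-t}$, and in it
\[
\hS_n=B_n:=\frac{(n-1)uu\tp+vv\tp}n,\qquad\tr B_n=1,\qquad\det B_n=\frac{n-1}{2n^2}.
\]
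The smaller eigenvalue $\beta_n$ of $B_n$ therefore satisfies $\beta_1=0$ and $\frac12>\beta_2>\beta_3>\dots>0$. Because $B_n$ is not diagonal, the corresponding unit eigenvector has squared inner product $c_n>0$ with $u$. Also, $(1-\alpha x)^{2T}=(1+o(1))e^{-2tx}$ uniformly on $[0,1]$. Hence
\[
R_n=(1+o(1))\,n\,c_n\,e^{(1-2\beta_n)t}.
\]
It follows that $R_2$, $R_1/R_2$ and each ratio $R_{n+1}/R_n$ with $n\ge2$ tend to infinity with $t$. Finally, for fixed $t$, the law of large numbers gives
\[
\lim_{n\to\infty}R_n=\tr\bigl(\Sigma(I-\alpha\Sigma)^{2T}\bigr)\le2\sup_{x\ge0}xe^{-2tx}\le1/t .
\]
Taking $t$ large enough in terms of $N$ and $\Lambda$ completes the proof.
\end{proof}

\end{document}
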